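# The Price of a Power Grab

Claude

*Autonomous unpublished manuscript*

or When Pairs of Members Can Make a Stake-Pool Cartel Unprofitable

**Abstract**

In a pooled Proof-of-Stake (PoS) system the pool operators decide what the ledger records, so they can form a cartel and censor their competitors. The audit mechanism of Kiayias, Koutsoupias and Stouka makes a revolt an equilibrium, but capitulation remains an equilibrium too. We ask when capitulation can be ruled out, even if the cartel has unlimited funds and commits to any public schedule of censorship and non-negative bribes. We study mechanisms that observe which members renew their delegation and may then *recall* the operators, dividing a fixed prize among the members. Each member is Byzantine independently with probability $\beta$, and honest operators must almost never be recalled.

If members deviate only individually, every such mechanism has an equilibrium in which the cartel keeps power almost for free. The answer changes if two members can deviate together and share their earnings. For $\beta\le 1/3$ and sufficiently many members, a sequential audit of juries makes stepping down the cartel's only optimal choice. This holds for any positive prize and any given bound on the value of power, with arbitrarily small error probability. For groups of $\kappa$ members the threshold is $(\kappa-1)/(2\kappa-1)$. It is exact among mechanisms that publish their randomness in advance and never recall when everyone renews. For this class, when no member sides with the cartel for free, we also bound the largest bribe that a given number of audits can force, tightly up to constant factors.

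# 1 Introduction

Delegation lets most stakeholders of a PoS ledger stay offline while a few pool operators run the protocol. Competition is supposed to discipline these operators. A competitor, however, has to be registered on the ledger, and the ledger is written by the incumbents.

Brünjes et al. [5] pointed out this danger and suggested, as one way out, that members might override a cartel by participating directly. Kiayias, Koutsoupias and Stouka [11] formalized the problem and proposed audits. The ledger dissolves a random pool, and its members may tie their new delegation to the censored registration. In the resulting game a successful revolt is an equilibrium under suitable conditions on the utilities. So is the outcome in which the operator censors and every member gives in.

A real cartel has more options than the operator in that game. It can bind itself by a smart contract, and it can pay the audited members. It can even promise large payments that fall due only when a revolt is close to success. If the promise deters the revolt, it is never paid. The ledger, meanwhile, cannot tell a censored member from a faulty one, so it cannot react drastically to a single absence. *Can a ledger that tolerates faulty members make a power grab unprofitable for such a cartel?*

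We allow the ledger one drastic action, a *recall*, which dissolves all pools and lets the competitor in. A recall is worth $g$ in total to the members, and the division of this prize is the only payment to members that the mechanism controls. Staying in power is worth $V$ to the cartel. Each member is faulty independently with probability $\beta$, and the faulty members may cause a recall of honest operators with probability at most $\varepsilon$. The cartel commits to a public contract with non-negative payments and selects the equilibrium it likes best.

*Our Results:* The answer depends on the number $\kappa$ of members who can deviate together and share the proceeds.

(I) For $\kappa=1$ no mechanism works. The cartel can stay in power with probability $1-\varepsilon$ at expected cost at most $g\varepsilon/\beta$, and this cost bound is tight (Theorem 1). The mechanism may use any number of sequential, repeated or unpredictable audits.

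(II) For $\kappa\ge2$ we give a mechanism that deters the cartel for any given $V,g,\varepsilon>0$, provided there are enough members (Theorems 2 and 3). Suppose that each member is unconditionally loyal to the cartel with probability $\alpha$. The mechanism works whenever
$$\beta\le(1-\alpha)(1-1/\kappa).$$
Byzantine members can take either side, which is the case $\alpha=\beta$. The condition then reads $\beta\le(\kappa-1)/(2\kappa-1)$, which is $1/3$ for pairs. The mechanism uses no secret ballots and no cryptography beyond signatures.

(III) This condition is necessary for *plain* mechanisms, which publish their randomness in advance and never recall when everyone renews. If it fails, the cartel keeps power with probability $1-2\varepsilon$ at expected cost $O(g\varepsilon)$ (Theorem 4).

(IV) Let $\alpha=0$ and $\beta\le1-1/\kappa$, and define $\gamma$ by $\beta^\gamma=1-1/\kappa$. For small $\varepsilon$ and $A\ge\log_{1/\beta}(1/\varepsilon)$, the largest bribe that a plain mechanism auditing $A$ members in a fault-free run can force is
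$$\Theta\big(g\,A^{1-\gamma}(\varepsilon\log(A/\varepsilon))^{\gamma}\big)$$
(Theorem 5).

For example, take $\beta=0.05$ and $\alpha=0$. With 160 juries of eight members, our mechanism has $\varepsilon<10^{-8}$, and preventing a recall costs at least $10g$ when pairs can cooperate. If members act alone, no mechanism with this error forces a cost above $2\cdot10^{-7}g$.

Buying a collective decision with promises that are never paid goes back to Dal Bó [7] and to Monderer and Tennenholtz [14], and is known for blockchains as the $P+\epsilon$ attack [6]. Theorem 1 extends this to all audit mechanisms, in the spirit of the bounds on pivotal players in [2, 9]. Louis-Sidois and Musolff [12] study how committee design, including sequential voting, affects the cost of capture. Karakostas, Kiayias and Zacharias [10] analyze PoS bribery with a bounded budget, and Yeo and Zhang [16] study how censoring coalitions form.

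Fox, Pai and Resnick [8] and Mouallem et al. [15] make a briber pay the same prize to many players, and we use this idea too. In their settings a single player can put a valid transaction or a verifiable alert on the chain. Here nothing reaches the chain against the cartel's will, and an absence proves nothing. A bloc large enough to decide the outcome is of course expensive to buy. What we believe to be new is that two cooperating members suffice, however many are needed for a recall, together with the exact threshold.

Our equilibrium notion is the resilience of Abraham et al. [1], with transferable utility. The juries form the tribes function of Ben-Or and Linial [4]. The converse uses a covering program, as in the cost of stability [3], and the second-moment argument by which Lyons [13] relates flows to percolation.

## 2 Audits and Recalls

There are $n$ members with equal stake. An audited member is asked to sign a fixed message renewing its delegation. The operators can drop this message but cannot forge it. A member might instead send a compound transaction carrying a competitor's registration, as in [11]. A cartel drops such a transaction, so on the ledger it looks like silence. We therefore give an audited member two actions, renew and silent.

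A recall dissolves all pools and has the stakeholders run the protocol themselves for a period. We assume that this gets the censored registration recorded. The members then gain $g>0$ in total. For instance, the competitor may pledge this amount in its signed registration, payable if the registration is missing at the start of an epoch that ends in a recall.

**Definition 1.** *An* audit mechanism *runs for a bounded number of rounds, called an epoch. In each round it audits a set of members, chosen as a function of the record so far and of finitely many public coins. The record shows which of the requested renewals were included. From the record and the coins, the mechanism finally decides whether to recall and, if so, divides $g$ into non-negative shares for the members.*

*The mechanism is* plain *if all its coins, called the seed, are public before the epoch, and it never recalls when all requested renewals are included. The* attention *of a plain mechanism is the largest number of members audited in a run in which all requested renewals are included.*

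Recalls are disruptive, so they must be rare under honest operators. In that case nobody is censored and there is no prize. We assume that non-faulty members then renew, for an ordinary reward that just covers their effort.

**Definition 2.** *Let each member be faulty with probability $\beta\in(0,1)$, independently of the other members and of the coins. Suppose that the non-faulty members always renew and that the operators include every renewal. The* error *of a mechanism is the largest probability of a recall that the faulty members can achieve by any coordinated behavior.*

## 3 The Bribery Problem

Now suppose that all operators form a cartel and that a competitor is waiting. Each member is independently a *loyalist* with probability $\alpha\ge0$, where $\alpha+\beta<1$. Loyalists are publicly known and always renew. The other members are rational.

*Strategies of the players:* Before the epoch, the cartel sees the loyalists and, for a plain mechanism, the seed. It either *steps down*, by recording the registration, or commits to a public *contract*. A contract specifies which renewals to censor in each round, possibly at random. It also specifies a non-negative payment to each member as a function of the entire play. There is no budget. The members then play the audits, observing all earlier actions and the record.

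*Utilities:* A member receives its payment plus its share of the prize. Anything the cartel could seize from the members is counted in $V$, so a threat amounts to withholding a payment. Stepping down gives the cartel utility $0$. Otherwise it receives $V$ if there is no recall, and in any case it bears a *cost*. The cost consists of its payments and, after a recall, a burned deposit, which we set to $g$. Thus
$$\text{cost of the cartel}=\text{sum of the members' utilities}.\tag{1}$$

**Definition 3.** *A profile of possibly randomized strategies is a* $\kappa$-resilient equilibrium *if, after every history, no set of at most $\kappa$ rational members can increase the sum of their expected utilities by changing their strategies.*

For $\kappa=1$ this is subgame perfection. For $\kappa=2$ it models two members who can privately agree to share whatever they will be paid.

The mechanism of [11] never recalls, so in this model a cartel survives it at no cost. The following theorem shows that adding recalls barely helps if members act alone. The cartel imitates faulty members, whom the mechanism must tolerate, and then buys from each member the option of being silent.

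**Theorem 1.** *For every audit mechanism with error at most $\varepsilon$ there is a contract under which always renewing is a 1-resilient equilibrium. In this equilibrium a recall has probability at most $\varepsilon$, and the cartel's expected cost is at most $g\varepsilon/\beta$.*

*Proof.* Loyalists only remove incentive constraints, so we treat all members as rational.

Consider an auxiliary game without a cartel. Each member is *free* with probability $\beta$, independently, and knows only its own status. A member who is not free always renews. A free member maximizes its expected share of the prize. This game is finite, so it has a mixed Nash equilibrium. Let $v_i$ be the expected share of member $i$ in this equilibrium, given that $i$ is free. No strategy of $i$ earns more than $v_i$ against the others.

The free members behave as faulty members could. Hence a recall has probability at most $\varepsilon$, and
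$$\beta\sum_i v_i\le g\varepsilon .$$

The overall behavior of member $j$, including the draw of its status, is a mixed strategy. By Kuhn's theorem it is equivalent to being silent with some probability $s_j(h)$ at each public history $h$, that is, each sequence of coins and records. The cartel commits to censoring each audited member $j$ with probability $s_j(h)$, independently. If everyone renews, the record is distributed as in the auxiliary equilibrium.

Under this censorship, let $S_i(h)$ be the largest expected share that $i$ can obtain from $h$ when the others always renew. Any strategy of $i$, combined with the censorship of $i$, induces a strategy in the auxiliary game. So $S_i\le v_i$ at the start of the epoch.

Whenever $i$ is audited at $h$ and renews, whether or not it is censored, the contract pays it
$$S_i(h)-\mathbb E[S_i(h')\mid i\text{ renews at }h]\ \ge\ 0,$$
where $h'$ is the next public history. There are no other payments. By backward induction, the expected income of $i$ from $h$ onwards equals $S_i(h)$ if it always renews, and is at most $S_i(h)$ under any strategy. So always renewing is an equilibrium. By (1), the expected cost is at most $\sum_i v_i\le g\varepsilon/\beta$. □

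The cost bound is tight for $\varepsilon\le\beta$. Audit one member, and if its renewal is missing, recall with probability $\varepsilon/\beta$ and give it the prize. This member can guarantee itself $g\varepsilon/\beta$.

## 4 Our Recall Mechanism

From now on $\kappa\ge2$, and we write
$$\rho=1-1/\kappa,\qquad p=\beta/(1-\alpha).$$

Suppose that $t$ members are audited one after another, and that a recall requires all of them to be silent, with the prize going to the last. Against members acting alone, the cartel promises $g$ to the last member for renewing. The earlier members then gain nothing from silence, so the last one is never reached and never paid.

With pairs, this promise becomes a reason to revolt. The last two members can collect it and share it. To stop them the cartel must promise them $g$ in total one step earlier, so one of them is promised at least $g/2$. That member can team up with the third member from the end, which forces a promise of at least $g/4$ to someone, and so on. At the first audit the promise has to be paid.

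Each additional member thus halves the bribe but multiplies the error by $\beta$. When $\beta$ is small this is a favorable exchange, and repetition with fresh members makes the total bribe as large as we wish.

**The jury mechanism.** Fix $t\ge\kappa$ and $N$ disjoint sets of $t$ members, called *juries*. The juries are processed one after another. Each jury holds $t$ *motions*, one for each cyclic rotation $(i_1,\dots,i_t)$ of a fixed ordering of its members. A motion audits $i_1,i_2,\dots$ in consecutive rounds.

- As soon as a renewal is recorded, the motion fails and the next one begins.
- If none of the $t$ renewals is recorded, the epoch ends in a recall and $i_t$ receives the whole prize.

This mechanism is plain and has attention $Nt$. Its error is at most $N\beta^t$, because a recall of honest operators needs a jury consisting entirely of faulty members.

## 5 Single Motion Game

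We first make the halving argument precise for every $\kappa$. Give position $d\in\{1,\dots,t\}$ of a motion the weight
$$\lambda_d=\rho^{-\max(0,\;t-\kappa+1-d)}.$$
The weights are non-increasing in $d$, and the last $\kappa$ of them equal 1. Since $1+\kappa\rho=\kappa$, downward induction gives $\sum_{j\ge d}\lambda_j=\kappa\lambda_d$ for $d\le t-\kappa+1$. Therefore
$$\sum_{j>d}\lambda_j\le(\kappa-1)\lambda_d\quad\text{for all }d,\qquad\qquad \sum_{d=1}^t\lambda_d=\kappa\rho^{-(t-\kappa)}.\tag{2}$$

Fix any contract and any $\kappa$-resilient equilibrium. Let $u_i(h)\ge0$ be the expected utility of member $i$ when the equilibrium is played from history $h$.

**Lemma 1.** *Let $(i_1,\dots,i_t)$ be a motion without loyalists. At every history $h$ at which this motion audits $i_d$,*
$$\sum_{j\ge d}\lambda_j\,u_{i_j}(h)\ \ge\ g .$$

*Proof.* We use downward induction on $d$. For $d=t$, silence gives $i_t$ the prize whatever the cartel does, so $u_{i_t}(h)\ge g$.

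Let $d<t$, and let $h'$ be the history after $i_d$ is silent at $h$. The cartel cannot forge a renewal, so the motion audits $i_{d+1}$ at $h'$. Any group $G\ni i_d$ of at most $\kappa$ rational members can deviate by having $i_d$ be silent once and then returning to the equilibrium. Hence
$$\sum_{i\in G}u_i(h)\ \ge\ \sum_{i\in G}u_i(h').\tag{3}$$

The vector $(\lambda_j/\lambda_d)_{j>d}$ has entries in $[0,1]$ and, by (2), sum at most $\kappa-1$. It is therefore a convex combination of indicator vectors of sets of size at most $\kappa-1$. This gives a random group $G$ of size at most $\kappa$ that always contains $i_d$ and contains each later $i_j$ with probability $\lambda_j/\lambda_d$. Averaging (3) over $G$ and multiplying by $\lambda_d$ yields
$$\sum_{j\ge d}\lambda_ju_{i_j}(h)\ \ge\ \sum_{j\ge d}\lambda_ju_{i_j}(h')\ \ge\ \sum_{j\ge d+1}\lambda_ju_{i_j}(h')\ \ge\ g.\qquad\square$$

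## 6 Extension to Multiple Juries

The prize is paid at most once, but the cartel has to buy each jury separately.

**Theorem 2.** *Suppose that $K$ juries contain no loyalist, and let $C=K\,t\,g\,\rho^{t-\kappa}/\kappa$. Consider any contract and any $\kappa$-resilient equilibrium, and let $q$ be the probability that there is no recall. Then the cartel's expected cost is at least $qC$. If $C>V$, its expected utility is negative, so stepping down is its only optimal choice.*

*Proof.* Let $U_i$ be the expected utility of member $i$ at the start of the epoch. Fix a jury $J$ without loyalists and one of its motions $(i_1,\dots,i_t)$. The motion begins with probability at least $q$. Utilities are non-negative, so Lemma 1 with $d=1$ gives
$$\sum_d\lambda_dU_{i_d}\ge qg.$$
Over the $t$ motions of $J$, each member occupies each position once. Summing and using (2),
$$\kappa\rho^{-(t-\kappa)}\sum_{i\in J}U_i\ \ge\ tqg.$$
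The juries are disjoint, so by (1) the expected cost is at least $qC$.

Now let $C>V$. If $q>0$, the cartel's expected utility is at most $q(V-C)<0$. If $q=0$, it is at most $-g$. □

**Remark 1.** Some contracts may have no $\kappa$-resilient equilibrium, but Theorem 2 does not depend on this. Its proof needs only that a member does not renew when some group of at most $\kappa$ rational members containing it would gain in total from its silence. For every contract, backward induction produces a profile with this property.

It remains to choose the number and size of the juries.

**Theorem 3.** *Let $\kappa\ge2$ and $\beta\le(1-\alpha)(1-1/\kappa)$. For all $V,g>0$ and $\varepsilon\in(0,1)$ there are $t$ and $N$ such that the following holds for all $n\ge Nt$. The jury mechanism has error at most $\varepsilon$. With probability at least $1-\varepsilon$ over the loyalists, every contract gives the cartel negative expected utility in every $\kappa$-resilient equilibrium.*

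*Proof.* Take $N=\lfloor\varepsilon\beta^{-t}\rfloor$, so that the error is at most $\varepsilon$. The number $K$ of juries without loyalists is binomial. For large $t$ its mean is
$$m=N(1-\alpha)^t\ge\varepsilon p^{-t}/2,$$
which tends to infinity. By the Chernoff bound, $K\ge m/2$ except with probability $e^{-m/8}$, and this is at most $\varepsilon$ for large $t$. When $K\ge m/2$, the assumption $p\le\rho$ gives
$$C\ \ge\ \frac{\varepsilon\,t\,g}{4\kappa}\Big(\frac\rho p\Big)^t\ \ge\ \frac{\varepsilon\,t\,g}{4\kappa}.$$
This exceeds $V$ for large $t$, and Theorem 2 applies. □

If $p<\rho$, the proof gives juries of size logarithmic, and attention polynomial, in $1/\varepsilon$ and $V/g$.

## 7 Optimality

We now show that no plain mechanism has a better threshold. Fix a plain mechanism, its seed and the loyalists. Define the *price* as the infimum of the cartel's expected cost over all contracts and $\kappa$-resilient equilibria in which a recall has probability zero.

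Let the cartel include every renewal, except that it permanently censors any member who has once been silent. We say that a member *exits* in the round of its first silence. The record is then determined by the *list* of exits and their rounds, in chronological order, with ties broken by index. Every prefix of such a list also describes a possible play. A list is *fatal* if its play ends in a recall. Since the mechanism is plain, the empty list is not fatal.

We identify a list $Q$ with its set of members when using set notation. For $i\in Q$, let $a_Q(i)$ be the number of members that follow $i$ in $Q$. Consider the linear program with one variable $x_Q\ge0$ for each fatal list:
$$X=\max\sum_Qx_Q\qquad\text{subject to}\qquad\sum_{Q\ni i}x_Q\,\rho^{-a_Q(i)}\le1\quad\text{for every member }i.\tag{4}$$

The dual of (4) gives the cartel a contract. It pays fixed bribes, together with a dividend that grows after each exit just slowly enough that no group profits from triggering it.

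**Lemma 2.** *The price is at most $\kappa gX$.*

*Proof.* By duality there are numbers $y_i\ge0$ with $\sum_iy_i=\kappa gX$ such that
$$\sum_{i\in Q}y_i\,\rho^{-a_Q(i)}\ge\kappa g\quad\text{for every fatal list }Q.$$
Write $Qi$ for the list $Q$ followed by an exit of $i$. Define the dividend by
$$z(\emptyset)=0,\qquad z(Qi)=\frac{\kappa z(Q)+y_i}{\kappa-1}.$$
By induction, $\kappa z(Q)+y_i=\sum_{j\in Qi}y_j\rho^{-a_{Qi}(j)}$. Thus
$$\kappa z(Q)+y_i\ge\kappa g\quad\text{whenever }Qi\text{ is fatal}.\tag{5}$$

Let $Q$ be the final list. The contract pays nothing to members who have exited. It pays every other rational member $j$ the amount $y_j+z(Q)$ if no prefix of $Q$, including $Q$ itself, is fatal. Otherwise it pays each of them $g$. When everyone renews, the cost is $\kappa gX$. We show that always renewing is $\kappa$-resilient.

Fix a history with list $Q_0$ and a group $G$ of at most $\kappa$ rational members. It suffices to consider pure deviations. A deviation that adds no exit changes no utility. So suppose that the final list $Q$ properly extends $Q_0$ by exits from $G$.

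For a list $P$, let $c(P)=|G\setminus P|$ and $B(P)=\sum_{j\in G\setminus P}(y_j+z(P))$. For $1\le c\le\kappa$,
$$(c-1)\,z(Pi)=\frac{c-1}{\kappa-1}\big(\kappa z(P)+y_i\big)\le c\,z(P)+y_i .$$
Hence $B$ does not increase when a member of $G$ exits. There are three cases.

1. *$Q_0$ has a fatal prefix.* Renewing gives $G$ at least $c(Q_0)g$. The deviation gives at most $(c(Q_0)-1)g$ in payments and $g$ in prize shares.

2. *$Q$ has no fatal prefix.* There is no recall either way, and the deviation gives $B(Q)\le B(Q_0)$.

3. *The shortest fatal prefix of $Q$ is $Pi$, where $P$ extends or equals $Q_0$.* Let $c=c(P)\ge1$. The deviation gives at most $(c-1)g+g=cg$. By (5), renewing gives
$$B(Q_0)\ge B(P)\ge y_i+c\,z(P)\ge\frac c\kappa\big(y_i+\kappa z(P)\big)\ge cg.$$

In no case does $G$ gain. □

Next we relate $X$ to the error. Let $F$ contain each rational member independently with probability $p$. Let $\eta$ be the probability that $F$ contains all members of some fatal list. This number depends on the seed and on the loyalists.

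Averaged over the loyalists, $F$ contains each member independently with probability $(1-\alpha)p=\beta$, so it is distributed as the faulty set. Faulty members who include a fatal list can reproduce its record against honest operators. So for a mechanism with error at most $\varepsilon$,
$$\mathbb E[\eta]\le\varepsilon.\tag{6}$$
We bound $\eta$ from below using the inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ for a non-negative $Z$ with positive mean.

**Theorem 4.** *Let $\kappa\ge2$ and $\beta>(1-\alpha)(1-1/\kappa)$, and put $D=(p+\rho)/(p-\rho)^2$. Against every plain mechanism with error at most $\varepsilon$, the cartel can keep power in a $\kappa$-resilient equilibrium with probability at least $1-2\varepsilon$, at expected cost at most $2\kappa Dg\varepsilon$.*

*Proof.* Fix the seed and the loyalists. We claim that $X\le2D\eta$ whenever $\eta\le1/2$. Assume $X>0$, let $x$ be optimal in (4), and put
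$$Z=\sum_Qx_Q\,p^{-|Q|}\,\mathbf 1[Q\subseteq F].$$
Then $\mathbb EZ=X$ and $\mathbb EZ^2=\sum_{P,Q}x_Px_Q\,p^{-|P\cap Q|}$. Disjoint pairs contribute at most $X^2$.

Let $x_{i,a}$ be the total weight of the lists $Q\ni i$ with $a_Q(i)=a$. By (4), $x_{i,a}\le\rho^a$. Also $\sum_ix_{i,a}\le X$, since a list has at most one member in each position. Hence
$$\sum_ix_{i,a}\,x_{i,b}\le X\rho^{\max(a,b)}.$$

If $P$ and $Q$ intersect, let $i$ be the first member of $Q$ that lies in $P$. Then $|P\cap Q|\le a_Q(i)+1$. Since $p>\rho$, the intersecting pairs contribute at most
$$\sum_{a,b\ge0}\sum_ix_{i,a}\,x_{i,b}\,p^{-b-1}\ \le\ \frac Xp\sum_{m\ge0}(2m+1)\Big(\frac\rho p\Big)^m=DX.$$
Therefore $\eta\ge X/(X+D)$, which proves the claim.

The cartel steps down when $\eta>1/2$. By (6) this has probability at most $2\varepsilon$. Otherwise it uses the contract of Lemma 2 and pays at most $2\kappa Dg\eta$. Taking expectations completes the proof. □

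Below the threshold the price can be made arbitrarily large, but only by auditing many members. The next theorem shows that, without loyalists, the jury mechanism uses attention optimally.

**Theorem 5.** *Let $\alpha=0$, $\kappa\ge2$ and $\beta\le\rho$, and define $\gamma\in(0,1]$ by $\beta^\gamma=\rho$. Let $0<\varepsilon<\beta^\kappa/2$, let $A$ be an integer with $\log_{1/\beta}(1/\varepsilon)\le A\le n$, and put*
$$\Pi=g\,A^{1-\gamma}\big(\varepsilon\log(A/\varepsilon)\big)^\gamma .$$

*(I) Some jury mechanism with error at most $\varepsilon$ and attention at most $A$ has price $\Omega(\Pi)$.*

*(II) Every plain mechanism with error at most $\varepsilon$ and attention at most $A$ has price $O(\Pi)$ with probability at least $1/2$ over its seed.*

*The constants depend only on $\kappa$ and $\beta$.*

*Proof.* For (I), let $t$ be the least positive integer with $(A/t)\beta^t\le\varepsilon$. The value $t=A$ satisfies this inequality, so $t\le A$. Then $\beta^t\le\varepsilon<\beta^\kappa$, so $t>\kappa$. Moreover, $t\beta^{-t}\ge A/\varepsilon$ gives $t=\Omega(\log(A/\varepsilon))$.

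Take $N=\lfloor A/t\rfloor$, so that $A/2\le Nt\le A$ and the error is at most $\varepsilon$. By the minimality of $t$,
$$\rho^{t-\kappa}\ge(\beta^{t-1})^\gamma>\big(\varepsilon(t-1)/A\big)^\gamma .$$
By Theorem 2 with $q=1$, the price is at least $Ntg\rho^{t-\kappa}/\kappa=\Omega(\Pi)$.

For (II), inequality (6) shows that $\eta\le2\varepsilon$ with probability at least $1/2$. Fix such a seed, and note that $2\varepsilon<\rho^\kappa<1/2$. Let $x$ be optimal in (4), and put $b_Q=x_Q\rho^{-(|Q|-1)}$. The first member of a fatal list is one of the at most $A$ members audited when everyone renews. Grouping the lists by their first member and using (4), we get
$$\sum_Qb_Q\le A.\tag{7}$$

Let $T=\lceil\log_{1/\beta}(A/\varepsilon)\rceil$, and call a list *short* if it has at most $T$ members. By (7), the other lists contribute at most $A\rho^T\le A^{1-\gamma}\varepsilon^\gamma$ to $X$.

For the short lists, let
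$$Z=\sum_{Q\text{ short}}b_Q\mathbf 1[Q\subseteq F],\qquad\mu=\mathbb EZ=\sum_{Q\text{ short}}b_Q\beta^{|Q|}.$$
Fix a short list $P$. If $Q$ meets $P$ and $i$ is the first member of $Q$ in $P$, then $|Q\setminus P|\ge|Q|-1-a_Q(i)$. Since $\beta\le\rho$,
$$\sum_{Q:\,Q\cap P\ne\emptyset}b_Q\,\beta^{|Q\setminus P|}\ \le\ \sum_{i\in P}\sum_{Q\ni i}x_Q\,\rho^{-a_Q(i)}\ \le\ T.$$
Thus $\mathbb EZ^2\le\mu^2+T\mu$. It follows that $\eta\ge\mu/(\mu+T)$, and so $\mu\le2T\eta\le4T\varepsilon$. By Hölder's inequality and (7),
$$\sum_{Q\text{ short}}x_Q=\sum_{Q\text{ short}}b_Q\big(\beta^{|Q|-1}\big)^\gamma\le A^{1-\gamma}(\mu/\beta)^\gamma\le A^{1-\gamma}(4T\varepsilon/\beta)^\gamma .$$
Adding the two contributions and applying Lemma 2 proves (II). □

**Remark 2.** Cooperation alone does not explain Theorem 3, because the audits must also be sequential. In a plain mechanism with a single round, take a maximal family of disjoint fatal sets of size at most $\kappa$, and let $m$ be its size. Paying $g$ to each of their members for renewing deters every group of at most $\kappa$ members. Also $\eta\ge1-(1-p^\kappa)^m$, so $m\le2\eta/p^\kappa$ when $\eta\le1/2$. For every fixed $\kappa$ the price is then $O(g\eta)$.

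**Remark 3.** Our error bound concerns faults that are independent of the choice of juries. An attacker who corrupts one whole jury after it is announced can recall honest operators. Every plain mechanism with a substantial price shares this weakness. If all fatal lists have more than $f$ members, then (7) and Lemma 2 bound the price by $\kappa gA\rho^f$.

Theorem 1 covers all audit mechanisms, while Theorems 4 and 5(II) cover only plain ones. We do not know whether coins revealed during the epoch can raise the threshold for $\kappa\ge2$.
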